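\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\def\N{{\mathbb{N}}}
\def\R{{\mathbb{R}}}
\def\ff{{\mathbf{f}}}
\def\MM{{\mathfrak{M}}}
\def\LL{{\mathcal{L}}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Envelope theorem under two Osgood conditions]{Pontryagin principle and envelope theorem under two Osgood conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study parameterized problems of Bolza in a Banach space, with finitely many terminal constraints. The data are continuous and, along one optimal trajectory, Hadamard differentiable with an integrable bound on their difference quotients. We prove the Pontryagin principle under two Osgood conditions on the vector field, which replace its Lipschitz continuity and its Fr\'echet differentiability. Under a directional qualification condition and a first order stability condition on nearly optimal processes, we express the directional derivative of the value function as a minimum over the normal multipliers. Both Osgood conditions are automatic in finite dimension. In every infinite-dimensional Banach space, the results fail if either modulus is replaced by any non-Osgood modulus.
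\end{abstract}
\maketitle

\section{Introduction}
Our subject is the dependence on $\pi$ of the value $V[\pi]$ of the problem of Bolza
\[
({\mathcal B},\pi)
\left\{
\begin{array}{cl}
{\rm Maximize} & J(x,u,\pi):=\int_0^T f^0(t,x(t),u(t),\pi)dt + g^0(x(T),\pi) \\
{\rm subject \; to} & x \in PC^1([0,T], \Omega),\; u \in NPC^0_R([0,T], U)\\
& \forall t\in[0,T],\; \underline{d}x(t) = f(t,x(t), u(t),\pi), \; x(0) = \xi_0\\
& g^i(x(T),\pi) \geq 0 \quad (1\le i\le m)\\
& h^j(x(T),\pi) = 0 \quad (1\le j\le q),
\end{array}\right.
\]
whose state lies in a Banach space $X$.

Blot and Yilmaz \cite{BY} prove a Pontryagin principle (their Theorem 2.1) and an envelope theorem (their Theorem 3.1) for this problem. Their vector field is locally Lipschitz in the state and Fr\'echet differentiable along the optimal trajectories. We determine how far these two assumptions can be weakened.

We replace the first by an Osgood bound (O1) on a measure of noncompactness, and the second by an Osgood rate (O2) in the definition of the Hadamard differential. Condition (O1) produces perturbed trajectories, and (O2) makes them follow the linearized equation. Both are sharp. In particular, suppose that the vector field has a concave modulus of continuity $\omega$ in the state and that the basic conditions (A1)--(A3) below hold. Our Pontryagin principle and our envelope theorem are valid for all such problems exactly in the following cases.
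\[
\begin{array}{l|c|c}
\text{differentiability along the optimal trajectory} & \dim X<\infty & \dim X=\infty\\ \hline
\text{Fr\'echet} & \text{every }\omega & \int_0^1 dr/\omega(r)=\infty\\
\text{Hadamard} & \text{every }\omega & \omega(r)=O(r)
\end{array}
\]

We also weaken the other assumptions of the envelope theorem. In \cite{BY} the control set is open, the optimal state and control have directional derivatives with respect to $\pi$, and a linear independence condition makes the multipliers unique. Theorem \ref{thE} allows any Hausdorff control space, moving switching times and non-unique multipliers. It asks for first order stability of the solutions instead of their differentiability. It does use some uniformity in $\pi$ which \cite{BY} does not assume. For this reason we also prove Theorem \ref{thD}, which contains Theorem 3.1 of \cite{BY} as it stands.

The closest earlier results are the following. In finite dimension, the maximum principle without a Lipschitz condition is known. It originates in an idea of {\L}ojasiewicz and was developed by Sussmann \cite{Su1,Su2}; see also \cite{AV}. We do not claim that case of Theorem \ref{thP}(i). For smooth or Lipschitz data in finite dimension, the value function is estimated through multipliers in \cite{Ma,Go,Se,CL}. Directional qualification conditions go back to Gollan, and the minimum formula for stable solutions is classical for smooth programs \cite[Chapter 4]{BS}; see \cite{BaY,MY} for recent work on static problems. We know of no earlier maximum principle or envelope theorem in Banach spaces under (O1) and (O2), and no earlier determination of the thresholds in the table.

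Several of our tools are borrowed. The needle variations are those used in \cite{BY1,BY}. Brouwer's theorem is used as by Halkin \cite{Ha} and, through continuous approximations of a multivalued flow, as by Sussmann \cite{Su2}. The delayed equation is Tonelli's device, and the compactness argument follows M\"onch and von Harten \cite{MH}. One of our counterexamples adapts the failure of Peano's theorem \cite{Yo,God,Sh}.

The paper is organized as follows. Section 2 states and proves the Pontryagin principle, in a form which includes an estimate of $V$. Section 3 states the envelope theorems and then proves them in turn. Section 4 is devoted to the sharpness of (O1) and (O2).

\section{The Pontryagin principle}
\subsection{Statement for the problem of Bolza}
Let $\Omega$ be an open subset of a real Banach space $X$, let $\xi_0\in\Omega$, let $U$ be a Hausdorff space, and let $P$ be an open neighborhood of $\pi_0$ in a real normed space $Z$. The mapping $\ff:=(f^0,f)$ goes from $[0,T]\times\Omega\times U\times P$ into $\R\times X$. The $g^i$ and $h^j$ are real functions on $\Omega\times P$, and $m=0$ or $q=0$ is allowed. Products carry the sum norm. A problem without parameter corresponds to $Z=\{0\}$.

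The function spaces are those of \cite{BY}. An element of $NPC^0_R([0,T],U)$ has finitely many discontinuities and one-sided limits in $U$; it is right-continuous on $[0,T[$ and left-continuous at $T$. An element $x$ of $PC^1$ is continuous and piecewise $C^1$, and $\underline dx$ is its derivative, normalized in the same way. The value $V[\pi]\in[-\infty,+\infty]$ is the supremum of $J$ over the admissible processes. Given $\delta\pi\in Z$, we write $\pi_s:=\pi_0+s\,\delta\pi$, and $D^+_GV[\pi_0;\delta\pi]$ is the limit of $(V[\pi_s]-V[\pi_0])/s$ as $s\downarrow0$.

A mapping $\phi$ is Hadamard differentiable at $e$ when there is a continuous linear mapping $D_H\phi(e)$ such that, for each $w$, $(\phi(e+sw')-\phi(e))/s\to D_H\phi(e)\cdot w$ as $s\downarrow0$ and $w'\to w$. The convergence is then uniform on compact sets of directions. We write $D_{H,i}$ for the partial differential in the $i$-th variable.

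We denote by $L^1_+$ the set of nonnegative integrable functions on $[0,T]$. The Kuratowski measure $\alpha(D)\in[0,+\infty]$ of $D\subset X$ is the infimum of the $d$ such that finitely many sets of diameter at most $d$ cover $D$. A {\it modulus} is a continuous, nondecreasing, concave function $\omega:\R_+\to\R_+$ which vanishes exactly at $0$. It is an {\it Osgood modulus} when $\int_0^1dr/\omega(r)=+\infty$. Every modulus satisfies
\begin{equation}\label{mod}
\omega(r)\min\{1,d/r\}\le\omega(d)\qquad(r>0,\ d\ge0).
\end{equation}

Let $(x_0,u_0)$ be a solution of $(\mathcal B,\pi_0)$, and set $\ff_t(\xi,\pi):=\ff(t,\xi,u_0(t),\pi)$, with components $f^0_t$ and $f_t$. Below, $\rho>0$ is a radius such that the closed balls of radius $\rho$ around the points $(x_0(t),\pi_0)$ lie in $\Omega\times P$.

\vskip1mm\noindent
{\bf Conditions on the integrand and on the vector field.}
\begin{itemize}
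\item[{\bf (A1)}] $\ff(\cdot,\cdot,\cdot,\pi)$ is continuous for each $\pi\in P$, and $\ff$ is continuous at each point of the form $(t,x_0(t),\zeta,\pi_0)$.
\item[{\bf (A2)}] There is $\kappa\in L^1_+$ such that, for a.e. $t$, $\ff_t$ is Hadamard differentiable at $(x_0(t),\pi_0)$ and, on the closed ball of radius $\rho$ around this point,
\[\|\ff_t(\xi,\pi)-\ff_t(x_0(t),\pi_0)\|\le\kappa(t)(\|\xi-x_0(t)\|+\|\pi-\pi_0\|).\]
\end{itemize}
{\bf Condition on the terminal functions.}
\begin{itemize}
\item[{\bf (A3)}] All the $g^i$ and $h^j$ are Hadamard differentiable at $(x_0(T),\pi_0)$. For each $\pi\in P$, the $h^j(\cdot,\pi)$ are continuous on $\overline B(x_0(T),\rho)$.
\end{itemize}
We denote by $A(t)$ and $B(t)$ the partial differentials of $f_t$ at $(x_0(t),\pi_0)$ with respect to $\xi$ and $\pi$, and by $A^0(t)$ and $B^0(t)$ those of $f^0_t$. Given $\delta\pi$, we set
\[Q_s(t,w):=\frac{f_t(x_0(t)+sw,\pi_s)-f_t(x_0(t),\pi_0)}{s}.\]
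{\bf Osgood conditions on the vector field.}
\begin{itemize}
\item[{\bf (O1)}] For all $\xi\in\Omega$, $\pi\in P$ and compact $M\subset U$, there are a neighborhood $\mathcal N$ of $\xi$, $k\in L^1_+$ and an Osgood modulus $\omega$ such that
\[\alpha(f(t,D,\zeta,\pi))\le k(t)\,\omega(\alpha(D))\]
for a.e. $t$, all $\zeta\in M$ and all bounded $D\subset\mathcal N$.
\item[{\bf (O2)}] For all $\delta\pi\in Z$ and $R>0$, there are $k\in L^1_+$ and an Osgood modulus $\nu$ such that, for a.e. $t$, all $\|w\|\le R$ and all $r\in\,]0,R]$,
\[\limsup_{s\downarrow0}\ \sup_{\|w'-w\|\le r}\|Q_s(t,w')-A(t)w-B(t)\delta\pi\|\le k(t)\,\nu(r).\]
\end{itemize}
Hadamard differentiability already says that the left side in (O2) tends to $0$ with $r$. Condition (O2) only prescribes a rate.

\begin{proposition}\label{suff}
Assume (A1) and (A2).
\begin{itemize}
\item[(i)] If $\dim X<\infty$, then (O1) and (O2) hold.
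\item[(ii)] (O1) holds if, with the same quantifiers, $f(t,\cdot,\zeta,\pi)$ is on $\mathcal N$ the sum of a mapping with modulus of continuity $k(t)\omega$ and a mapping with relatively compact range.
\item[(iii)] (O2) holds if there is $k\in L^1_+$ such that, for a.e. $t$, $f_t$ is near $(x_0(t),\pi_0)$ the sum of a mapping which is Fr\'echet differentiable at this point and a mapping which is $k(t)$-Lipschitz in $\xi$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) The image of a small ball is relatively compact, which gives (O1). Moreover $Q_s(t,\cdot)$ converges uniformly on bounded sets, so the left side in (O2) is at most $\kappa(t)r$.

(ii) The first summand sends a set of diameter $d$ to a set of diameter at most $k(t)\omega(d)$, and $\alpha$ is subadditive.

(iii) The second summand is Hadamard differentiable by difference, and its quotients at $w$ and $w'$ differ by at most $k(t)r$. The quotients of the first converge uniformly on bounded sets, and its differential in $\xi$ has norm at most $\kappa(t)+k(t)$. So the left side in (O2) is at most $(\kappa(t)+2k(t))r$.
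\end{proof}

For instance, on $X=L^2(0,1)$ with $e\neq0$, the field $\xi\mapsto\sin\circ\,\xi+\|\xi\|^2\sin(\|\xi\|^{-2})e$, extended by $0$ at $0$, satisfies (O1) and (O2) along $x_0=0$. It is neither Lipschitz near $0$ nor Fr\'echet differentiable at $0$.

The operators $A(t)$, $B(t)$, $A^0(t)$, $B^0(t)$ have norm at most $\kappa(t)$. Applied to a fixed vector, they are a.e. limits of piecewise continuous functions of $t$. Hence they send bounded strongly measurable functions to Bochner integrable functions.

For $\Lambda=((\lambda_i)_{0\le i\le m},(\mu_j)_{1\le j\le q})\in\R^{1+m+q}$, set $G_\Lambda:=\sum_i\lambda_ig^i+\sum_j\mu_jh^j$. Successive approximations give a unique $p\in C^0([0,T],X^*)$, which depends linearly on $\Lambda$, such that
\begin{itemize}
\item[(TC)] $p(T)=D_{H,1}G_\Lambda(x_0(T),\pi_0)$,
\item[(AE)] $p(t)\cdot w=p(T)\cdot w+\int_t^TH_\xi(r)\cdot w\,dr$ for all $t\in[0,T]$ and $w\in X$,
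\end{itemize}
where $H_\xi(t):=p(t)\circ A(t)+\lambda_0A^0(t)$. We also set
\begin{gather*}
H(t,\xi,\zeta,\pi):=\lambda_0f^0(t,\xi,\zeta,\pi)+p(t)\cdot f(t,\xi,\zeta,\pi),\\
H_\pi(t):=p(t)\circ B(t)+\lambda_0B^0(t),\\
\LL(\Lambda)\cdot\delta\pi:=D_{H,2}G_\Lambda(x_0(T),\pi_0)\cdot\delta\pi+\int_0^TH_\pi(t)\cdot\delta\pi\,dt.
\end{gather*}
Then $\LL(\Lambda)\in Z^*$ is linear in $\Lambda$. For $\lambda_0=1$ it is the right side of the envelope formula of \cite{BY}. The set $\MM$ of {\it multipliers} consists of the $\Lambda$ such that
\begin{itemize}
\item[(NN)] $\Lambda\ne0$,
\item[(Si)] $\lambda_i\ge0$ for $0\le i\le m$,
\item[(S$\ell$)] $\lambda_ig^i(x_0(T),\pi_0)=0$ for $1\le i\le m$,
\item[(MP)] $H(t,x_0(t),\zeta,\pi_0)\le H(t,x_0(t),u_0(t),\pi_0)$ for all $t\in[0,T]$ and $\zeta\in U$.
\end{itemize}

\begin{theorem}[Pontryagin principle]\label{thP}
Let $(x_0,u_0)$ be a solution of $(\mathcal B,\pi_0)$. Under (A1)--(A3), (O1) and (O2), the following assertions hold.
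\begin{itemize}
\item[(i)] $\MM$ is not empty.
\item[(ii)] If $\delta\pi\in Z$ and $c\in\R$ satisfy $\liminf_{s\downarrow0}(V[\pi_s]-V[\pi_0])/s\le c$, then some $\Lambda\in\MM$ satisfies $\LL(\Lambda)\cdot\delta\pi\le\lambda_0c$.
\end{itemize}
\end{theorem}

\begin{remark}\label{remP}
Assertion (i) with $Z=\{0\}$ contains Theorem 2.1 of \cite{BY}. By \cite[Lemma 2.8]{BY}, the assumptions of that theorem make $\ff$ Lipschitz in $\xi$ on small balls, uniformly when the center and $\zeta$ range over compact sets. So (A1)--(A3), (O1) and (O2) hold. In that setting $A$ and $A^0$ are piecewise continuous in norm, so that $p\in PC^1$ and (AE) is the usual adjoint equation. The Hamiltonian along $(x_0,u_0)$ is continuous at a jump $\tau$ of $u_0$: use (MP) at $\tau$ with $\zeta=u_0(\tau-)$, and at $t\uparrow\tau$ with $\zeta=u_0(\tau)$.
\end{remark}

\subsection{Proof of Theorem \ref{thP}}
We begin with two standard facts.

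\begin{lemma}\label{osg}
Let $\omega$ be an Osgood modulus, $k\in L^1_+$, and let $\phi\ge0$ be bounded and measurable on $[\tau,\tau']$. If $\phi(t)\le\Phi(t):=\int_\tau^tk(r)\omega(\phi(r))dr$ for a.e. $t$, then $\Phi=0$.
\end{lemma}
\begin{proof}
For $\eta>0$ we have $\Phi'\le k\,\omega(\eta+\Phi)$ a.e. Hence $\int_\eta^{\eta+\Phi(\tau')}dr/\omega(r)\le\|k\|_{L^1}$. Let $\eta\downarrow0$.
\end{proof}

\begin{lemma}\label{dual}
If $y(t)=\int_0^ty'(r)dr$ with $y'$ Bochner integrable, then
\[p(T)\cdot y(T)=\int_0^T\big(p(t)\cdot y'(t)-H_\xi(t)\cdot y(t)\big)dt.\]
\end{lemma}
\begin{proof}
Write (AE) with $w=y'(t)$, integrate in $t$, and apply Fubini's theorem.
\end{proof}

Fix $\delta\pi\in Z$, a list $S=((t_i,v_i))_{1\le i\le N}$ in $[0,T[\,\times U$, and a compact set $\mathcal A\subset\R_+^N$. For small $a\in\R^N_+$, let $I_i(a)$ be the interval of length $a_i$, closed on the left and open on the right, which starts at $t_i+\sum_{j<i,\,t_j=t_i}a_j$. These intervals are disjoint and lie in $[0,T[$. Let $I(a)$ be their union. The control $u^a$ equals $v_i$ on $I_i(a)$ and $u_0$ elsewhere. It belongs to $NPC^0_R$ and takes its values in the compact set $M:=\overline{u_0([0,T])}\cup\{v_1,\dots,v_N\}$. If $a_n\to a$, then, for all but finitely many $t$, $u^{a_n}(t)=u^a(t)$ for large $n$.

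For $s>0$, $a\in\mathcal A$ and $\varepsilon\in[0,s]$ we consider the equation
\begin{equation}\label{del}
z(t)=\int_0^t\big[f(r,x_0(r)+z(r-\varepsilon),u^{sa}(r),\pi_s)-f_r(x_0(r),\pi_0)\big]dr,
\end{equation}
with $z=0$ on $]-\infty,0]$. For $\varepsilon=0$, it says that $x_0+z\in PC^1$ solves the state equation of $(\mathcal B,\pi_s)$ with the control $u^{sa}$.

\begin{lemma}\label{apriori}
There are $C,s_0>0$, with $(C+\|\delta\pi\|)s_0\le\rho$, such that for $0<\varepsilon\le s\le s_0$ and $a\in\mathcal A$, equation (\ref{del}) has a unique solution $z[s,a,\varepsilon]$. It satisfies
\begin{equation}\label{bd}
\|z\|_\infty\le Cs,\qquad\|z'(t)\|\le C\big(1_{I(sa)}(t)+s\kappa(t)\big)\ \text{ a.e.},
\end{equation}
and $a\mapsto z[s,a,\varepsilon]$ is continuous for the uniform norm.
\end{lemma}
\begin{proof}
By (A1) and (A2), there are $\rho_1,C_1>0$ such that, for small $s$ and as long as $\|z(r-\varepsilon)\|\le\rho_1$, the integrand of (\ref{del}) has norm at most
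\[C_11_{I(sa)}(r)+\kappa(r)\big(\|z(r-\varepsilon)\|+s\|\delta\pi\|\big).\]
Gronwall's lemma, applied to $\sup_{r\le t}\|z(r)\|$, then gives $\|z(t)\|\le C_2s$, with $C_2$ independent of $s$, $a$, $\varepsilon$. If $C_2s\le\rho_1$, formula (\ref{del}) therefore defines $z$ successively on $[0,\varepsilon]$, $[\varepsilon,2\varepsilon]$, \dots, up to $T$, and (\ref{bd}) holds. Continuity in $a$ follows on the same successive intervals from (A1) and dominated convergence.
\end{proof}

The next lemma is the only place where (O1) is used.

\begin{lemma}\label{comp}
Fix $s\in\,]0,s_0]$. Let $a_n\to a$ in $\mathcal A$ and $\varepsilon_n\to0$ in $]0,s]$. Then a subsequence of $z_n:=z[s,a_n,\varepsilon_n]$ converges uniformly to a solution of (\ref{del}) for $(s,a,0)$ which satisfies (\ref{bd}).
\end{lemma}
\begin{proof}
By (\ref{bd}) the $z_n$ are equicontinuous. It suffices to show that $\{z_n(t):n\in\N\}$ is relatively compact for each $t$. Ascoli's theorem, (A1) and dominated convergence then give the result.

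All the $z_n(t)$ and $z_n'(t)$ lie in a separable closed subspace $X_0$. Let $(F_j)$ be an increasing sequence of finite-dimensional subspaces whose union is dense in $X_0$. For a bounded sequence $(w_n)$ in $X_0$, put
\[\gamma(w_n):=\lim_{j}\limsup_n{\rm dist}(w_n,F_j).\]
The definitions give $\gamma(w_n)\le\alpha(\{w_n\})\le2\gamma(w_n)$. Since ${\rm dist}(\cdot,F_j)$ is a continuous seminorm, Fatou's lemma and dominated convergence give, along any subsequence,
\begin{equation}\label{gam}
\gamma(z_n(t))\le\gamma(z_n(\tau))+\int_\tau^t\gamma(z_n'(r))dr\qquad(\tau\le t).
\end{equation}

Let $\tau$ be the supremum of the $t$ such that $\{z_n(r)\}$ is relatively compact for all $r\le t$. By equicontinuity, $\{z_n(\tau)\}$ is relatively compact. Suppose that $\tau<T$. Cover the closure of $\{x_0(\tau)+z_n(\tau)\}$ by finitely many balls such that (O1), for $\pi_s$ and $M$, holds on each doubled ball. Split the indices $n$ into finitely many classes according to these balls. By equicontinuity there is $\tau'>\tau$ such that, for large $n$ and $r\in[\tau,\tau']$, the point $x_0(r)+z_n(r-\varepsilon_n)$ lies in the doubled ball of its class.

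Consider an infinite class, with its own $k$ and $\omega$, and let $\phi(t):=\gamma(z_n(t))$ along this class. For a.e. $r$, we have $u^{sa_n}(r)=u^{sa}(r)$ for large $n$, and $z_n(r-\varepsilon_n)-z_n(r)\to0$. So (O1) gives $\gamma(z_n'(r))\le k(r)\omega(2\phi(r))\le2k(r)\omega(\phi(r))$. By (\ref{gam}) and Lemma \ref{osg}, $\phi=0$ on $[\tau,\tau']$. This holds for every infinite class, which contradicts the definition of $\tau$.
\end{proof}

Put $(\Delta^0_i,\Delta_i):=\ff(t_i,x_0(t_i),v_i,\pi_0)-\ff_{t_i}(x_0(t_i),\pi_0)$. For $a\in\R^N_+$, let $y^a$ be the unique bounded strongly measurable solution of
\[y(t)=\sum_{t_i<t}a_i\Delta_i+\int_0^t\big(A(r)y(r)+B(r)\delta\pi\big)dr.\]
The next lemma is the only place where (O2) is used.

\begin{lemma}\label{lin}
Let $s_n\downarrow0$, $a_n\to a$ in $\mathcal A$ and $\varepsilon_n\in[0,s_n]$. Let $z_n$ satisfy (\ref{del}) and (\ref{bd}) for $(s_n,a_n,\varepsilon_n)$. Then $z_n(t)/s_n\to y^a(t)$ for all $t\notin\{t_1,\dots,t_N\}$, and in particular for $t=T$. If all the $\varepsilon_n$ are zero, then moreover
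\begin{multline*}
\frac1{s_n}\int_0^T\big[f^0(t,x_0(t)+z_n(t),u^{s_na_n}(t),\pi_{s_n})-f^0_t(x_0(t),\pi_0)\big]dt\\
\longrightarrow\ \sigma(a):=\sum_ia_i\Delta_i^0+\int_0^T\big(A^0(t)y^a(t)+B^0(t)\delta\pi\big)dt.
\end{multline*}
\end{lemma}
\begin{proof}
Set $y_n:=z_n/s_n$ and $\phi(t):=\limsup_n\|y_n(t)-y^a(t)\|$. Take $k$ and $\nu$ from (O2) for some $R>C+\sup_t\|y^a(t)\|$.

If $r\notin\{0,t_1,\dots,t_N\}$, then $[r-\varepsilon_n,r]$ misses $I(s_na_n)$ for large $n$, so (\ref{bd}) gives $y_n(r-\varepsilon_n)-y_n(r)\to0$. Apply (O2) with $w=y^a(r)$ and with radii decreasing to $\phi(r)$. For a.e. $r$ we obtain
\[\limsup_n\|Q_{s_n}(r,y_n(r-\varepsilon_n))-A(r)y^a(r)-B(r)\delta\pi\|\le k(r)\nu(\phi(r)).\]
By (A2), these norms are bounded by a fixed multiple of $\kappa(r)$.

Now divide (\ref{del}) by $s_n$, with $t\notin\{t_1,\dots,t_N\}$. By (A1) and the right-continuity of $u_0$, the integral over $I(s_na_n)\cap[0,t]$ tends to $\sum_{t_i<t}a_i\Delta_i$. Elsewhere the integrand is $Q_{s_n}(r,y_n(r-\varepsilon_n))$. The measure of $I(s_na_n)$ tends to $0$, so Fatou's lemma yields
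\[\phi(t)\le\int_0^tk(r)\nu(\phi(r))dr.\]
Lemma \ref{osg} gives $\phi(t)=0$.

For $f^0$, the integral over $I(s_na_n)$ is treated in the same way. The remaining integral converges by dominated convergence, since $y_n\to y^a$ a.e. and $f^0_t$ is Hadamard differentiable.
\end{proof}

We now prove assertion (ii) of the theorem. Assertion (i) is the case $\delta\pi=0$, $c=0$. Choose $s_n\downarrow0$ such that
\begin{equation}\label{seq}
\limsup_n\,(V[\pi_{s_n}]-V[\pi_0])/s_n\le c.
\end{equation}
Let $\mathcal I$ consist of $0$ and of the $i\ge1$ such that $g^i(x_0(T),\pi_0)=0$. We regard $\R^{\mathcal I}\times\R^q$ as a subspace of $\R^{1+m+q}$. Its elements satisfy (S$\ell$).

\vskip1mm\noindent
{\bf First step: the first order variations.}
Define $\Gamma(S,a)\in\R^{\mathcal I}\times\R^q$ as follows. Apply the differentials at $(x_0(T),\pi_0)$ of the $g^i$ ($i\in\mathcal I$) and of the $h^j$ to $(y^a(T),\delta\pi)$, and add $\sigma(a)-c$ to the component of index $0$. We use (AE) for the jumps of $y^a$ and Lemma \ref{dual} for its integral part. For every $\Lambda\in\R^{\mathcal I}\times\R^q$ this gives
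\[p(T)\cdot y^a(T)=\sum_ia_i\,p(t_i)\cdot\Delta_i+\int_0^T\big(p(t)\cdot B(t)\delta\pi-\lambda_0A^0(t)y^a(t)\big)dt,\]
and hence
\begin{equation}\label{pair}
\Lambda\cdot\Gamma(S,a)=\LL(\Lambda)\cdot\delta\pi-\lambda_0c+\sum_ia_i\big(\lambda_0\Delta_i^0+p(t_i)\cdot\Delta_i\big).
\end{equation}
Thus $\Gamma(S,\cdot)$ is affine. Concatenating lists, we see that the set
\[\mathcal D:=\{\Gamma(S,a)-(\theta,0): S\text{ a list},\ a\ge0,\ \theta\in\R_+^{\mathcal I}\}\]
is convex.

\vskip1mm\noindent
{\bf Second step: $0$ is not interior to $\mathcal D$.}
Suppose the contrary. Let $\mathbb B$ be the closed unit ball of $(\R^q,\|\cdot\|_1)$. There is $\eta>0$ such that $\eta(1,\dots,1;b)\in\mathcal D$ when $b$ is $0$ or a vertex of $\mathbb B$. Represent these finitely many points with one list $S$, and with vectors $a^0$ and $a^{j,\pm}$. For $b\in\mathbb B$, put
\[a(b):=(1-\|b\|_1)a^0+\sum_j\big(b_j^+a^{j,+}+b_j^-a^{j,-}\big).\]
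The components of $\Gamma(S,a(b))$ with index in $\mathcal I$ are at least $\eta$, and its part in $\R^q$ is $\eta b$.

We use the preceding lemmas with $\mathcal A:=a(\mathbb B)$. With $h:=(h^j)_j$ and $0<\varepsilon\le s_n\le s_0$, the mapping
\[\Psi_{n,\varepsilon}(b):=b-\frac1{\eta s_n}\,h\big(x_0(T)+z[s_n,a(b),\varepsilon](T),\pi_{s_n}\big)\]
is continuous on $\mathbb B$. By Lemma \ref{lin} and (A3), $\Psi_{n,\varepsilon_n}(b_n)\to0$ along every subsequence on which $b_n$ converges, for any choice of $\varepsilon_n$. Hence $\Psi_{n,\varepsilon}\to0$ uniformly in $b$ and $\varepsilon$. For large $n$ and every $\varepsilon\in\,]0,s_n]$, $\Psi_{n,\varepsilon}$ therefore maps $\mathbb B$ into itself. By Brouwer's theorem it has a fixed point, and at this point the term $h$ vanishes.

Fix such an $n$, and let $\varepsilon\to0$ along a sequence on which the fixed points converge to some $b_n$. Lemma \ref{comp} and the continuity of $h(\cdot,\pi_{s_n})$ give a trajectory $x_n=x_0+z_n$ for the control $u_n:=u^{s_na(b_n)}$ and the parameter $\pi_{s_n}$. It satisfies (\ref{bd}) and $h(x_n(T),\pi_{s_n})=0$.

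Pass to a subsequence on which $b_n$ converges, and apply Lemma \ref{lin} with $\varepsilon_n=0$. By (A3), an active constraint satisfies $g^i(x_n(T),\pi_{s_n})\ge\eta s_n+o(s_n)$, and an inactive one tends to a positive limit. So $(x_n,u_n)$ is admissible for large $n$. Furthermore
\[J(x_n,u_n,\pi_{s_n})\ge V[\pi_0]+(c+\eta)s_n+o(s_n),\]
which contradicts (\ref{seq}).

\vskip1mm\noindent
{\bf Third step: separation.}
There is therefore $\Lambda\neq0$ in $\R^{\mathcal I}\times\R^q$ which is nonpositive on $\mathcal D$. Letting $\theta$ grow gives (Si). Taking $a=0$ in (\ref{pair}) gives $\LL(\Lambda)\cdot\delta\pi\le\lambda_0c$. Taking $S=((t,\zeta))$ and $a\to+\infty$ gives (MP) for $t<T$. The case $t=T$ follows from the left-continuity of $u_0$ at $T$. \qed

\section{Envelope theorems}
\subsection{Main results}
We keep the setting of Section 2, we fix $\delta\pi\in Z$, and we set $\MM_1:=\{\Lambda\in\MM:\lambda_0=1\}$. We call a family $(w_s)_{s>0}$ {\it compact at $0$} when $\{w_{s_n}\}$ is relatively compact for every sequence $s_n\downarrow0$.

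\vskip1mm\noindent
{\bf Condition of qualification.}
\begin{itemize}
\item[{\bf (Q)}] $\LL(\Lambda)\cdot\delta\pi>0$ for every $\Lambda\in\MM$ with $\lambda_0=0$.
\end{itemize}
{\bf Conditions on the perturbed processes.} For small $s>0$, $V[\pi_s]$ is finite, and $(\mathcal B,\pi_s)$ has an admissible process $(x_s,u_s)$ with $J(x_s,u_s,\pi_s)=V[\pi_s]+o(s)$ and with the following properties.
\begin{itemize}
\item[{\bf (S1)}] The functions $y_s:=(x_s-x_0)/s$ are uniformly bounded, and $(y_s(t))_s$ is compact at $0$ for each $t$.
\item[{\bf (S2)}] The inequality in (A2) remains true when $u_0(t)$ is replaced by $u_s(t)$, with $\kappa$ and $\rho$ independent of $s$.
\item[{\bf (S3)}] For a.e. $t$, one of the following holds.
\begin{itemize}
\item[(a)] $u_s(t)=u_0(t)$ for all $s$ below a threshold which may depend on $t$.
\item[(b)] $u_s(t)\to u_0(t)$ and, for each $w\in X$,
\[\frac{\ff(t,x_0(t)+sw',\zeta,\pi_s)-\ff(t,x_0(t),\zeta,\pi_0)}s\]
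tends to $D_H\ff_t(x_0(t),\pi_0)\cdot(w,\delta\pi)$ as $(s,w',\zeta)\to(0+,w,u_0(t))$.
\item[(c)] $U$ is open in a normed space, $\ff(t,\cdot,\cdot,\cdot)$ is Hadamard differentiable at $(x_0(t),u_0(t),\pi_0)$, and $((u_s(t)-u_0(t))/s)_s$ is compact at $0$.
\end{itemize}
\end{itemize}
We write (S) for this group of conditions. In finite dimension, (S1) just means $\|x_s-x_0\|_\infty=O(s)$. Case (a) covers bang-bang controls with moving switching times. Case (b) requires no rate of convergence of the controls.

\begin{theorem}\label{thE}
Under (A1)--(A3), (O1) and (O2), the following assertions hold, with the convention $\min\emptyset=+\infty$.
\begin{itemize}
\item[(i)] Under (Q),
\[\liminf_{s\downarrow0}\frac{V[\pi_s]-V[\pi_0]}s\ge\min_{\Lambda\in\MM_1}\LL(\Lambda)\cdot\delta\pi.\]
\item[(ii)] Under (Q) and (S), $D^+_GV[\pi_0;\delta\pi]$ exists in $]-\infty,+\infty]$ and
\[D^+_GV[\pi_0;\delta\pi]=\min_{\Lambda\in\MM_1}\LL(\Lambda)\cdot\delta\pi.\]
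\item[(iii)] Under (S) and without (Q), if $D^+_GV[\pi_0;\delta\pi]$ exists in $\R$, then some $\Lambda\in\MM$ satisfies $\lambda_0D^+_GV[\pi_0;\delta\pi]=\LL(\Lambda)\cdot\delta\pi$.
\end{itemize}
\end{theorem}

If no multiplier has $\lambda_0=0$, then (Q) holds in every direction and the minimum is finite. We say that {\it the multiplier is unique} when $\MM$ consists of the positive multiples of one $\Lambda\in\MM_1$.

\begin{corollary}\label{corG}
Assume (A1)--(A3), (O1), (O2), and (S) in every direction. If the multiplier $\Lambda$ is unique, then $V$ is G\^ateaux differentiable at $\pi_0$ and $D_GV[\pi_0]=\LL(\Lambda)$.
\end{corollary}

The next result, in the spirit of Milgrom and Segal \cite{MS}, does not need (S).

\begin{corollary}\label{corF}
Assume that for each $\pi\in P$ the problem $(\mathcal B,\pi)$ has a solution at which (A1)--(A3), (O1) and (O2) hold with $\pi$ in place of $\pi_0$, and at which the multiplier is unique. Let $\ell[\pi]\in Z^*$ be the corresponding form $\LL(\Lambda)$. If $V$ and $\ell$ are continuous on $P$, then $V$ is continuously Fr\'echet differentiable on $P$, with differential $\ell$.
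\end{corollary}

In \cite{BY}, the vector field is not assumed continuous in $\pi$, the integrable bound in $\pi$ is imposed only on $f^0$, and the neighborhood in (A3) may depend on $\pi$. Our last statement covers this situation. Let $U$ be open in a normed space $Y$. For each $\pi\in P$, let $(x[\pi],u[\pi])$ be a solution of $(\mathcal B,\pi)$, equal to $(x_0,u_0)$ at $\pi_0$.

\vskip1mm\noindent
{\bf Conditions for differentiable solutions.}
\begin{itemize}
\item[{\bf (D0)}] Each $(\mathcal B,\pi)$, regarded as a problem without parameter, satisfies (A1)--(A3), (O1) and (O2) along $(x[\pi],u[\pi])$.
\item[{\bf (D1)}] There are $y\in PC^1([0,T],X)$ and $v\in NPC^0_R([0,T],Y)$ such that the difference quotients at $s=0+$ of $x[\pi_s]$, $\underline dx[\pi_s]$ and $u[\pi_s]$ converge uniformly to $y$, $\underline dy$ and $v$.
\item[{\bf (D2)}] For each $t$, $\ff(t,\cdot,\cdot,\cdot)$ is Hadamard differentiable at $(x_0(t),u_0(t),\pi_0)$. On a ball of fixed radius around this point, $f^0(t,\cdot,\cdot,\cdot)$ is $\kappa(t)$-Lipschitz, where $\kappa\in L^1_+$. The $g^i$ and $h^j$ are Hadamard differentiable at $(x_0(T),\pi_0)$.
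\item[{\bf (D3)}] $(E^0[\pi],E[\pi]):=D_{H,3}\ff(T,x[\pi](T),u[\pi](T),\pi)$ exists for all $\pi\in P$. The elements $E^0[\pi]$ and $E_\phi[\pi]:=D_{H,1}\phi(x[\pi](T),\pi)\circ E[\pi]$ of $Y^*$, where $\phi$ is any $g^i$ or $h^j$, are continuous at $\pi_0$. The $E_\phi[\pi_0]$, for $\phi=g^1,\dots,g^m,h^1,\dots,h^q$, are linearly independent.
\end{itemize}

\begin{theorem}\label{thD}
Under (D0)--(D3), the multiplier $\Lambda$ at $\pi_0$ is unique, $H_\pi(\cdot)\cdot\delta\pi$ is integrable, and $D^+_GV[\pi_0;\delta\pi]=\LL(\Lambda)\cdot\delta\pi$.
\end{theorem}

\begin{remark}
Theorem \ref{thD} contains Theorem 3.1 of \cite{BY}. By Remark \ref{remP}, their conditions (IC1), (IC4), (V1), (V3), (CT1) and (CT2) imply (D0). Their (SO) gives (D1). Their (IC2), (IC3), (V2), (CT1), (CVT1) and (CVT2) give (D2) and (D3). Their condition (ESP), on the existence of a continuous inner product on $Y^*$, is not needed.
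\end{remark}

\subsection{Proof of Theorem \ref{thE}}
Let $c_-$ and $c_+$ be the lower and upper limits of $(V[\pi_s]-V[\pi_0])/s$ as $s\downarrow0$.

\vskip1mm\noindent
{\bf First step: the lower estimate.}
The set $\MM\cup\{0\}$ is a closed cone. Under (Q), each set $\{\Lambda\in\MM_1:\LL(\Lambda)\cdot\delta\pi\le c\}$ is bounded. Indeed, normalizing an unbounded sequence in it would give in the limit a multiplier with $\lambda_0=0$ and $\LL(\Lambda)\cdot\delta\pi\le0$. So these sets are compact, and the minimum is attained when $\MM_1\neq\emptyset$.

For every real $c\ge c_-$, Theorem \ref{thP}(ii) provides $\Lambda\in\MM$ with $\LL(\Lambda)\cdot\delta\pi\le\lambda_0c$. By (Q), $\lambda_0>0$. Hence the minimum is at most $c$, and (i) follows.

\vskip1mm\noindent
{\bf Second step: the remainder.}
Assume (S), and put
\begin{multline*}
\mathbf r_s(t):=\frac{\ff(t,x_s(t),u_s(t),\pi_s)-\ff(t,x_0(t),u_s(t),\pi_0)}s\\
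-D_H\ff_t(x_0(t),\pi_0)\cdot(y_s(t),\delta\pi).
\end{multline*}
We claim that $\mathbf r_s(t)\to0$ for a.e. $t$. By (S1), it suffices to consider sequences $s_n\downarrow0$ along which $y_{s_n}(t)$ converges. In case (a) the claim then follows from (A2), and in case (b) it follows from the assumed limit. In case (c), expand both values of $\ff$ at $(x_0(t),u_0(t),\pi_0)$; the two terms containing $D_{H,3}\ff$ cancel. By (S1) and (S2), $\|\mathbf r_s\|$ is bounded by a fixed multiple of $\kappa$. Hence $\int_0^T\|\mathbf r_s(t)\|dt\to0$.

\vskip1mm\noindent
{\bf Third step: the upper estimate.}
Let $\Lambda\in\MM$. By admissibility, (Si) and (S$\ell$), and then by (A3) and (S1),
\begin{align*}
\lambda_0\big(g^0(x_s(T),\pi_s)-g^0(x_0(T),\pi_0)\big)
&\le G_\Lambda(x_s(T),\pi_s)-G_\Lambda(x_0(T),\pi_0)\\
&=s\,p(T)\cdot y_s(T)+s\,d_\Lambda+o(s),
\end{align*}
where $d_\Lambda:=D_{H,2}G_\Lambda(x_0(T),\pi_0)\cdot\delta\pi$. Add the integral terms, and apply Lemma \ref{dual} to $y_s$. With the two state equations, we obtain
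\begin{multline*}
\lambda_0\frac{V[\pi_s]-V[\pi_0]}s\le d_\Lambda+o(1)\\
+\int_0^T\Big(\frac{H(t,x_s,u_s,\pi_s)-H(t,x_0,u_0,\pi_0)}s-H_\xi(t)\cdot y_s\Big)dt.
\end{multline*}
By (MP), the integrand does not decrease when we replace $H(t,x_0,u_0,\pi_0)$ by $H(t,x_0,u_s,\pi_0)$. It then becomes $H_\pi(t)\cdot\delta\pi+(\lambda_0,p(t))\cdot\mathbf r_s(t)$. By the second step,
\begin{equation}\label{up}
\limsup_{s\downarrow0}\ \lambda_0\frac{V[\pi_s]-V[\pi_0]}s\le\LL(\Lambda)\cdot\delta\pi\qquad\text{for all }\Lambda\in\MM.
\end{equation}
Thus $c_+\le\LL(\Lambda)\cdot\delta\pi$ on $\MM_1$, which together with (i) proves (ii). For (iii), combine (\ref{up}) with Theorem \ref{thP}(ii) for $c=D^+_GV[\pi_0;\delta\pi]$. \qed

\subsection{Proofs of Corollaries \ref{corG} and \ref{corF}}
Corollary \ref{corG} follows from Theorem \ref{thE}(ii), because $\LL(\Lambda)\in Z^*$.

For Corollary \ref{corF}, let the segment $[\pi,\pi+\delta\pi]$ lie in $P$. By Theorem \ref{thE}(i), the continuous function
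\[\theta\mapsto V[\pi+\theta\,\delta\pi]-\int_0^\theta\ell[\pi+r\,\delta\pi]\cdot\delta\pi\,dr\]
has a nonnegative lower right Dini derivative on $[0,1[$. It is therefore nondecreasing, so that
\[V[\pi+\delta\pi]-V[\pi]\ge\int_0^1\ell[\pi+r\,\delta\pi]\cdot\delta\pi\,dr.\]
Exchanging the endpoints of the segment gives the opposite inequality. The conclusion follows from the resulting equality and the continuity of $\ell$. \qed

\subsection{Proof of Theorem \ref{thD}}\

\noindent
{\bf First step: continuity of the multipliers.}
By (D0) and Theorem \ref{thP}(i), each $(x[\pi],u[\pi])$ has a multiplier $\Lambda[\pi]$ of norm $1$. Since $U$ is open, (MP) at $T$ shows that it solves
\begin{equation}\label{statio}
\lambda_0\big(E^0[\pi]+E_{g^0}[\pi]\big)+\sum_{i\ge1}\lambda_iE_{g^i}[\pi]+\sum_j\mu_jE_{h^j}[\pi]=0.
\end{equation}
By (D3), at $\pi_0$ the only solution with $\lambda_0=0$ is zero. So the solutions at $\pi_0$ form a line, and the multiplier $\Lambda\in\MM_1$ is unique. Any cluster point of $\Lambda[\pi]$ as $\pi\to\pi_0$ solves (\ref{statio}) at $\pi_0$, has norm $1$ and has $\lambda_0\ge0$. Hence $\Lambda[\pi]\to\Lambda/\|\Lambda\|$.

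If $i\ge1$ and $\lambda_i>0$, then (S$\ell$) at $\pi$ now gives $g^i(x[\pi](T),\pi)=0$ near $\pi_0$. Consequently, near $\pi_0$,
\[V[\pi]=\int_0^Tf^0(t,x[\pi](t),u[\pi](t),\pi)dt+G_\Lambda(x[\pi](T),\pi).\]

\noindent
{\bf Second step: differentiation.}
All differentials below are taken along $(x_0,u_0,\pi_0)$. By (D1), (D2) and dominated convergence,
\[D^+_GV[\pi_0;\delta\pi]=\int_0^T\big(A^0y+D_{H,3}f^0\cdot v+B^0\delta\pi\big)dt+p(T)\cdot y(T)+D_{H,2}G_\Lambda\cdot\delta\pi.\]
Differentiating the state equation at each $t$ gives $\underline dy=Ay+D_{H,3}f\cdot v+B\delta\pi$, and $y(0)=0$. By Lemma \ref{dual},
\[p(T)\cdot y(T)=\int_0^T\big(p\cdot(D_{H,3}f\cdot v+B\delta\pi)-A^0y\big)dt.\]
By (MP), $D_{H,3}f^0+p\circ D_{H,3}f=0$. So the two integrands above, which are integrable, add up to $H_\pi\cdot\delta\pi$. \qed

\section{Sharpness of the Osgood conditions}
\subsection{Main results}
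Given a modulus $\omega$, we say that $f$ is {\it $\omega$-continuous} when there is a constant $C$ such that, for all values of the variables,
\[\|f(t,\xi,\zeta,\pi)-f(t,\xi',\zeta,\pi)\|\le C\omega(\|\xi-\xi'\|).\]
The inequality of (O1) then holds with this $\omega$.

\begin{theorem}\label{thS}
Let $X$ be an infinite-dimensional Banach space, and let $\omega$ and $\nu$ be moduli. Consider the two following cases.
\begin{itemize}
\item[(I)] $\omega$ is not an Osgood modulus.
\item[(II)] $\omega(r)/r\to+\infty$ as $r\downarrow0$, and $\nu$ is not an Osgood modulus.
\end{itemize}
In each case there are two families $(\mathcal B,\pi)$, with $\Omega=X$, $U=Z=\R$, $\pi_0=0$ and no terminal constraint, which have the following properties.
\begin{itemize}
\item[(i)] Both satisfy (A1)--(A3), and (Q) and (S) in every direction. They have solutions which depend linearly on $\pi$, and $f$ is $\omega$-continuous.
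\item[(ii)] In case (I), $f_t$ is Fr\'echet differentiable at $(x_0(t),\pi_0)$ for all $t$, so that (O2) holds. In case (II), (O1) holds, and the inequality of (O2) holds with the modulus $\nu$.
\item[(iii)] In the first family, $\MM=\emptyset$ and $V[\pi]=\pi/3-\pi^2/6$. In the second, the multiplier $\Lambda$ is unique and $\LL(\Lambda)=0$, but $V[\pi]=-|\pi|/3$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{corS}
Let $X$ be a Banach space and $\omega$ a modulus. Consider the class of all families with state in $X$ which satisfy (A1)--(A3) and have an $\omega$-continuous vector field.
\begin{itemize}
\item[(i)] The conclusion of Theorem \ref{thP} holds throughout this class if and only if $\dim X<\infty$ or $\omega(r)=O(r)$ as $r\downarrow0$.
\item[(ii)] It holds throughout the subclass where $f_t$ is Fr\'echet differentiable at $(x_0(t),\pi_0)$ for a.e. $t$ if and only if $\dim X<\infty$ or $\omega$ is an Osgood modulus.
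\end{itemize}
The same equivalences hold for the conclusion of Theorem \ref{thE}.
\end{corollary}

These are statements about classes of problems. We do not claim that (O1) and (O2) are necessary for an individual problem.

\subsection{Proof of Theorem \ref{thS}}
Write $X=\R\times\R\times E$, where $E$ is a closed subspace of codimension $2$, and write $\xi=(a,b,z)$. We use the equivalent sum norm and we normalize $\omega(1)=1$. This only changes constants. Let $\beta(t):=6(t(1-t))^+$, so that $0\le\beta\le2$ and $\int\beta=1$.

\vskip1mm\noindent
{\bf First step: reduction to an auxiliary field.}
In each case we shall construct a continuous $F:[0,2]\times\R\times E\to\R\times E$ with the following properties.
\begin{itemize}
\item[(F1)] $F=0$ for $t\le1$, $\|F(t,a,z)\|\le C|a|$, and $F$ is $\omega$-continuous in $(a,z)$.
\item[(F2)] $F(t,\cdot,\cdot)$ has Hadamard differential $0$ at the origin.
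\item[(F3)] For each constant $a\ne0$, every solution on $[1,2]$ of $(b,z)'=F(t,a,z)$ with $(b,z)(1)=0$ satisfies $b(2)\ge\bar a:=\min\{1,|a|\}$.
\end{itemize}
Given such an $F$, take $T=2$, $\xi_0=0$, $P=\,]-\frac12,\frac12[$, $\varphi(t):=(1-t)^+$, and
\[f(t,\xi,\zeta,\pi):=\big(\varphi(t)(\zeta-\pi\varphi(t)),\,F(t,a,z)\big),\qquad g^0(\xi,\pi):=-2b.\]
The first family has $f^0:=\varphi(t)\zeta-\zeta^2/2$, and the second has $f^0:=-\varphi(t)|\zeta|$.

The process $(0,\pi\varphi)$ is admissible. For any admissible process, write $u=\pi\varphi+v$. On $[1,2]$ the first coordinate of the state equals the constant $a=\int_0^2\varphi v$, so $b(2)\ge\bar a$. Since $\int_0^2\varphi^2=1/3$, we have $\int_0^2v^2\ge3a^2$. In the first family,
\[J-\Big(\frac\pi3-\frac{\pi^2}6\Big)=(1-\pi)a-\frac12\int_0^2v^2-2b(2)\le\frac32|a|-\frac32a^2-2\bar a\le0.\]
In the second, $J\le-|\pi/3+a|-2\bar a\le-|\pi|/3$. Hence $(0,\pi\varphi)$ is optimal in both, and $V$ has the stated values.

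Conditions (A1)--(A3) follow from (F1) and (F2), with $A=0$ and $A^0=0$. Condition (Q) holds because $\Lambda=\lambda_0$. The difference $\ff(t,\xi,\zeta,\pi)-\ff(t,0,\zeta,0)$ does not depend on $\zeta$, so the solutions satisfy (S), with case (b) of (S3).

For $\lambda_0=1$, the adjoint function is the constant form $\xi\mapsto-2b$. Thus $\LL(\Lambda)=0$ and $H(t,0,\zeta,0)=f^0(t,0,\zeta,0)$. So $u_0=0$ violates (MP) in the first family and satisfies it in the second. It remains to construct $F$ and to check assertion (ii).

\vskip1mm\noindent
{\bf Second step: a sequence of cones.}
The space $E$ contains a normalized basic sequence $(e_k)_{k\ge1}$ \cite[Theorem 1.a.5]{LT}. Let $E_j$ be the closed span of $\{e_k:k\ge j\}$. The partial sum projections $P_j$ of $E_1$ onto ${\rm span}\{e_k:k<j\}$ have norms bounded by some $K$, and they converge pointwise to the identity. For $z\in E$, set
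\[\psi_j(z):=\big(\|z\|-(6K+4)\,{\rm dist}(z,E_j)\big)^+.\]
This function is positively homogeneous and $(6K+5)$-Lipschitz. It is at most $\|z\|$, with equality on $E_j$.

\begin{lemma}\label{cone}
For each $\theta\in E$ there is a sequence $\eta_j\to0$ such that, whenever $y\in{\rm span}\{e_k:k<j\}$ and $\psi_j(\theta-y)>0$, we have $\|\theta-y\|\le\eta_j$. In particular, $\psi_j(\theta)\to0$.
\end{lemma}
\begin{proof}
Choose $\theta'\in E_1$ with $\|\theta-\theta'\|\le2\,{\rm dist}(\theta,E_1)$, and put $d:={\rm dist}(\theta-y,E_j)$. Then $\|\theta-\theta'\|\le2d$. Since $P_j$ vanishes on $E_j$,
\[\|P_j\theta'-y\|\le K\,{\rm dist}(\theta'-y,E_j)\le3Kd.\]
Therefore $\|\theta-y\|\le(3K+2)d+\|\theta'-P_j\theta'\|$. If $\psi_j(\theta-y)>0$, then $(3K+2)d<\frac12\|\theta-y\|$. So we can take $\eta_j:=2\|\theta'-P_j\theta'\|$.
\end{proof}

\noindent
{\bf Third step: the field in case (I).}
Here the perturbed trajectories will not exist. We need the following auxiliary variant of the constructions of Yorke \cite{Yo} and Godunov \cite{God}. Non-Osgood moduli were treated by Shkarin \cite{Sh} in spaces which have a complemented subspace with an unconditional basis.

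\begin{lemma}\label{peano}
If $\omega$ is not an Osgood modulus, there is a bounded continuous $G:\R_+\times E\to E$, $\omega$-continuous in $z$, with $\sup_z\|G(t,z)\|\to0$ as $t\to0$, such that $z'=G(t,z)$, $z(0)=0$ has no solution on any interval $[0,\tau]$ with $\tau>0$.
\end{lemma}
\begin{proof}
Put $r_j:=2^{-j}$, $L:=\log(2+6K)$, and
\[U_j(z):=(r_j-\|z\|)^+e_j,\qquad W_j(z):=L\min\Big\{1,\Big(3-\frac{\|z\|}{r_j}\Big)^+\Big\}\frac{\psi_j(z)}{\|z\|}\,z,\]
with $W_j(0):=0$. These fields are $C_0$-Lipschitz and bounded by $C_0r_j$, where $C_0$ depends only on $K$. The numbers $d_j:=r_j/\omega(r_j)\le2\int_{r_{j+1}}^{r_j}dr/\omega(r)$ are summable. Set $\tau_j:=2\sum_{k\ge j}d_k$ and
\[G(t,z):=\sum_{j\ge1}\frac1{d_j}\Big[\beta\Big(\frac{t-\tau_{j+1}}{d_j}\Big)U_j(z)+\beta\Big(\frac{t-\tau_{j+1}-d_j}{d_j}\Big)W_j(z)\Big].\]
On $[\tau_{j+1},\tau_j]$ we have $\|G\|\le2C_0\omega(r_j)$ and, by (\ref{mod}),
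\[\|G(t,z)-G(t,\tilde z)\|\le4C_0\omega(r_j)\min\{1,\|z-\tilde z\|/r_j\}\le4C_0\omega(\|z-\tilde z\|).\]
This proves the stated regularity.

Suppose that $z$ is a solution on $[0,\tau_l]$ for some $l\ge1$. Put $z_j:=z(\tau_{j+1})$ for $j\ge l-1$, and $\hat z_j:=z(\tau_{j+1}+d_j)$ for $j\ge l$. The time-one flow of $U_j$ sends $z_j$ to $\hat z_j$, and that of $W_j$ sends $\hat z_j$ to $z_{j-1}$. Hence
\[\hat z_j=z_j+c_je_j,\qquad z_{j-1}=\gamma_j\hat z_j,\]
where $c_j\ge0$, $\gamma_j\ge1$, and $\gamma_j=1$ if $\psi_j(\hat z_j)=0$. Let $\theta:=z_{l-1}$, $\Pi_j:=\gamma_l\cdots\gamma_j$ and $y_j:=\sum_{l\le k<j}\Pi_kc_ke_k$. By induction,
\[\Pi_j\hat z_j=\theta-y_j,\qquad\Pi_jz_j=\theta-y_{j+1}.\]
Some subsequence of $(y_j)$ converges to $\theta$. If $\gamma_j>1$ infinitely often, this follows from Lemma \ref{cone}. Otherwise it holds because $\Pi_j$ is bounded and $\hat z_j\to0$. Since $y_k-y_{j+1}\in E_{j+1}$ for $k>j$, we deduce that $z_j\in E_{j+1}$ for all $j\ge l$.

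Consequently $c_j=\|P_{j+1}\hat z_j\|\le K\|\hat z_j\|$ and $\|z_j\|\le(1+K)\|\hat z_j\|$. Along the flow of $U_j$ the norm stays below $\|z_j\|+c_j$, so $c_j\ge r_j-\|z_j\|-c_j$. These inequalities give $\|\hat z_j\|\ge r_j/(1+3K)$.

Now $\hat z_j\in E_j$, and $W_j(z)=Lz$ on $E_j$ as long as $\|z\|\le2r_j$. The flow of $W_j$ does not decrease the norm. By the choice of $L$, we get $\|z_{j-1}\|\ge2r_j=r_{j-1}$ for all $j\ge l$. In particular $\theta\neq0$. It also follows that $U_j(z_j)=0$, and hence $c_j=0$, for all $j\ge l$. Then all the $y_j$ vanish, so $\theta=0$, a contradiction.
\end{proof}

Choose a continuous function $g$ on $[0,1]$, positive on $]0,1]$, with $g(0)=0$ and $\|G(t,z)\|\le g(t)$. For $t>1$, put
\[F(t,a,z):=\Big(0,\ \frac{\min\{g(t-1),a^2\}}{g(t-1)}\,G(t-1,z)\Big),\]
and put $F:=0$ for $t\le1$. This field is continuous, bounded, uniformly Lipschitz in $a$ and $\omega$-continuous in $z$. It satisfies $\|F\|\le a^2$. With (\ref{mod}), we obtain (F1), and (F2) in the sense of Fr\'echet. If $a\neq0$, then $F(t,a,z)=(0,G(t-1,z))$ for $t>1$ close to $1$. So there is no solution to consider in (F3), which holds vacuously. This settles case (I).

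\vskip1mm\noindent
{\bf Fourth step: the field in case (II).}
Here the perturbed trajectories will leave the linearized ones, in a direction which changes with the size of the perturbation. Replacing $\nu$ by the smaller modulus $\nu(\min\{\cdot,1\})$, we may assume that $\nu\le\nu(1)$. For $n\ge1$ and $a\in\,]0,1]$, set
\[\varepsilon_n:=\frac{2^{-n}}{\omega(2^{-n})},\qquad\chi_n(a):=(1-|n-1+\log_2a|)^+,\]
\[\sigma_n(a,z):=a\,\nu\Big(\frac{\psi_n(z)}a+\varepsilon_n\Big).\]
By assumption, $\varepsilon_n\to0$. The $\chi_n$ have sum $1$, and $|\chi_n'(a)|\le2/a$ a.e. We have $\chi_n(a)\neq0$ only if $2^{-n}<a<2^{2-n}$, so at most two consecutive indices are active at each $a$. With $L':=(2K+1)\int_0^1dr/\nu(r)<\infty$, define $F(t,0,z):=0$ and, for $a\ne0$,
\[F(t,a,z):=L'\beta(t-1)\sum_{n\ge1}\chi_n(\bar a)\,\sigma_n(\bar a,z)\,(1,e_{n+1}).\]

{\it Property (F1) and condition (O1).} Clearly $\|F\|\le C\bar a$. Concavity gives $0\le r\nu'(r)\le\nu(r)$ a.e. Hence $a\mapsto a\,\nu(c/a+\varepsilon_n)$ is nondecreasing and $\nu(1)$-Lipschitz on $]0,+\infty[$ for each $c\ge0$. It follows that $F$ is uniformly Lipschitz in $a$.

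On $[\varepsilon_n,+\infty[$, $\nu$ is Lipschitz with constant $\nu(1)/\varepsilon_n$. For an active index, $1/\varepsilon_n\le4\omega(\bar a)/\bar a$. Since $\bar a\le\omega(\bar a)$, we get
\[\|F(t,a,z)-F(t,a,\tilde z)\|\le C\omega(\bar a)\min\{1,\|z-\tilde z\|/\bar a\}.\]
With (\ref{mod}), this proves (F1). The values of $F$ with $\bar a\ge2^{-n}$ form a bounded subset of a finite-dimensional space, and the other values have norm at most $C2^{-n}$. So $F$ has relatively compact range, and (O1) holds.

{\it Property (F2) and the inequality of (O2).} Let $\|(a,z)\|\le R$ and $\|(\tilde a,\tilde z)-(a,z)\|\le r\le R$, and let $2Rs\le1$. We use the homogeneity of $\psi_n$, the monotonicity just noted, and $|\tilde a|\le2R$. This gives
\[\frac{\|F(t,s\tilde a,s\tilde z)\|}s\le8L'R\sup_{n\,:\,2^{-n}<2Rs}\nu\Big(\frac{\psi_n(z)+(6K+5)r}{2R}+\varepsilon_n\Big).\]
By Lemma \ref{cone}, the right side tends to $8L'R\,\nu((6K+5)r/(2R))$ as $s\downarrow0$. By concavity this is at most $C_R\,\nu(r)$, where $C_R$ does not depend on $t$, $(a,z)$ or $r$. The first component of $f$ is linear in $(\zeta,\pi)$ and does not depend on $\xi$, so the inequality of (O2) holds with $\nu$. Letting $r\downarrow0$ gives (F2).

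{\it Property (F3).} Fix $a\ne0$, and let the active indices lie in $\{n,n+1\}$. A solution has the form $z=c\,e_{n+1}+\tilde c\,e_{n+2}$, with $c,\tilde c\ge0$ and $b=c+\tilde c$. Since $c\le K\|z\|$ and $\tilde c\le(1+K)\|z\|$, we have
\[\psi_n(z)=\psi_{n+1}(z)=\|z\|\ge b/(2K+1).\]
The $\varepsilon_n$ are positive, so $w:=b/((2K+1)\bar a)$ is positive on $]1,2]$. It satisfies
\[w'(t)\ge\frac{L'}{2K+1}\,\beta(t-1)\,\nu(w(t)).\]
Integration gives $\int_0^{w(2)}dr/\nu(r)\ge\int_0^1dr/\nu(r)$. Hence $w(2)\ge1$ and $b(2)\ge\bar a$. This settles case (II). \qed

\subsection{Proof of Corollary \ref{corS}}
In the listed cases, Proposition \ref{suff} gives (O1) and (O2), so Theorems \ref{thP} and \ref{thE} apply.

Conversely, let $\dim X=\infty$. The ratio $\omega(r)/r$ is nonincreasing, so it tends to $+\infty$ at $0$ unless $\omega(r)=O(r)$. For (i), use case (II) of Theorem \ref{thS} with $\nu(r)=\sqrt r$. For (ii), use case (I). In both cases the first family contradicts Theorem \ref{thP}(i), and the second contradicts Theorem \ref{thE}(i) and (ii). \qed

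\end{document}
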